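# A Short Proof of the Cramér–Rao Bound for Sparse Conjoint Analysis With Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Choice-based conjoint analysis infers a vector of partworths from binary preferences. For a model with fixed profiles, Gaussian noise of known variance, sparse partworths and sparse outliers, Tsakonas, Jaldén, Sidiropoulos and Ottersten obtained the Cramér–Rao lower bound (CRLB) on the partworths, together with necessary conditions for unbiased estimation. Their proof invokes the constrained CRLB for singular information matrices and then inverts a partitioned matrix. This paper gives a self-contained proof that needs neither step. A locally unbiased estimator is uncorrelated with the score of every response whose outlier variable is free to move. Dropping those scores leaves one identity, from which the whole theorem follows. The outlier-free bound is a special case, and the bound is attained at every point where a locally unbiased estimator exists.**

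***Index Terms*—Conjoint analysis, CRLB, local unbiasedness, outliers, probit model, sparsity.**

## I. Introduction

Preference data often take the form of choices between pairs of products. Conjoint analysis (CA) explains such choices through a linear utility, whose coefficients are called *partworths*. When there are many features and the data are collected with little supervision, one expects most partworths to vanish and a few responses to be grossly wrong. Tsakonas *et al.* [1] describe both effects by cardinality constraints in a probit model. Their main theorem [1, Th. 2] bounds the mean-square error (MSE) of unbiased partworth estimators and gives a range condition necessary for their existence. It also rules them out when the number of outliers is below its permitted maximum.

The proof in [1] has four stages. The Fisher information matrix (FIM) is computed from the Hessian of the log-likelihood. The constrained CRLB of Ben-Haim and Eldar [2], [3], which builds on [4], [5], is applied jointly to the partworths and outliers. The resulting matrix is inverted blockwise. Finally, a weighted projection in the Schur complement is reduced to a diagonal matrix.

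The general bound used in the second stage has several compact derivations. Moore [6] obtains it for smooth constraints from the implicit function theorem, and Blaom [7] gives a geometric proof for a model manifold. Most recently, Do and Lozano [8] treat arbitrary constraint sets and singular FIMs through a generalized Schur complement lemma. Substituting such a derivation into [1] still leaves the outliers to be eliminated from the joint bound. We know of no published proof of the theorem itself other than that of [1].

*Contributions:* We remove the outliers before applying any inequality, by deleting terms from a sum. This proves all of [1, Th. 2], and [1, Th. 1] with it, using only differentiation of a finite sum and nonnegativity of variance. No CRLB is quoted, and no Hessian, pseudoinverse, block inversion or Schur complement is needed. Unbiasedness is meant in the local, first-order sense of [3], and at least one nonzero partworth must be permitted. The identifiability hypothesis of [1] is not needed for the lower bound. We use it only to show that unbiased estimators exist at points of maximal support.

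The ingredients are classical, and our contribution is the short argument assembled from them. The final variance step is that of Rao [9] and Cramér [10]. The shortened sum is the *efficient score* of nuisance-parameter theory [11], although no result of that theory is used. The principle that a freely shifted observation is as good as deleted is familiar from regression diagnostics [12], [13].

Section II fixes the model and the meaning of unbiasedness. Section III states and proves the bounds and discusses their attainment. Section IV concludes.

## II. Sparse CA Modeling & Unbiased Estimation

Let $\mathbf D=[\mathbf d_1,\dots,\mathbf d_N]\in\mathbb R^{p\times N}$ be a fixed matrix of profile differences. The observed choices are

$$
y_i=\operatorname{sign}(\mathbf d_i^{\mathrm T}\mathbf w+o_i+e_i),\qquad i=1,\dots,N, \tag{1}
$$

where the $e_i$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is known. The partworths $\mathbf w$ and outliers $\mathbf o$ are deterministic, with $\operatorname{card}(\mathbf w)\le\kappa_w$ and $\operatorname{card}(\mathbf o)\le\kappa_o$. Here $\operatorname{card}$ counts nonzero entries, $\kappa_w\ge1$ and $\kappa_o\ge0$. No relation between $p$ and $N$ is assumed.

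Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The probability of $\mathbf y\in\{-1,1\}^N$ is

$$
P(\mathbf y)=\prod_{i=1}^N\Phi(y_it_i),\qquad t_i\triangleq\frac{\mathbf d_i^{\mathrm T}\mathbf w+o_i}{\sigma}. \tag{2}
$$

Fix a feasible point $(\mathbf w,\mathbf o)$. The coordinates that can be perturbed one at a time without violating the constraints are indexed by two sets:

- $\mathcal S=\operatorname{supp}(\mathbf w)$ if $\operatorname{card}(\mathbf w)=\kappa_w$, and $\mathcal S=\{1,\dots,p\}$ otherwise. In either case $\mathcal S$ is nonempty.
- $\mathcal T=\operatorname{supp}(\mathbf o)$ if $\operatorname{card}(\mathbf o)=\kappa_o$, and $\mathcal T=\{1,\dots,N\}$ otherwise.

Let $\mathbf U_s$ and $\mathbf U_o$ consist of the columns of $\mathbf I_p$ and $\mathbf I_N$ indexed by $\mathcal S$ and $\mathcal T$. The block-diagonal matrix $\mathbf U\triangleq\operatorname{diag}(\mathbf U_s,\mathbf U_o)$ is the matrix of feasible directions used in [1].

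An estimator $\hat{\mathbf w}(\mathbf y)\in\mathbb R^p$ takes finitely many values. It therefore has finite variance, and its mean $\mathbf m=\sum_{\mathbf y}\hat{\mathbf w}(\mathbf y)P(\mathbf y)$ is smooth in the parameters. We call it *unbiased at* $(\mathbf w,\mathbf o)$ if its bias vanishes there to first order along the feasible directions. That is, at this point $\mathbf m=\mathbf w$ and

$$
\frac{\partial\mathbf m}{\partial\mathbf w}\,\mathbf U_s=\mathbf U_s,\qquad
\frac{\partial\mathbf m}{\partial\mathbf o}\,\mathbf U_o=\mathbf 0. \tag{3}
$$

Equation (3) is the bias-gradient condition of [3], on which [1] relies. We impose it on $\hat{\mathbf w}$ alone, so our necessary conditions and lower bounds also cover unbiased estimators of the pair $(\mathbf w,\mathbf o)$. The bounding boxes mentioned in [1] leave (3) unchanged, since each free coordinate can still move in at least one direction.

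## III. CRLB and Identifiability

Let $\boldsymbol\Lambda$ be the $N\times N$ diagonal matrix with positive entries

$$
\Lambda_{ii}\triangleq\frac{\varphi(t_i)^2}{\sigma^2}\left[\frac1{\Phi(t_i)}+\frac1{\Phi(-t_i)}\right], \tag{4}
$$

as in [1, (15)]. Let $\mathbf L$ be $\boldsymbol\Lambda$ with the entries indexed by $\mathcal T$ set to zero. When $\operatorname{card}(\mathbf o)=\kappa_o$, this is the matrix $\mathbf L$ of [1, Th. 2]. Otherwise it is zero. Put

$$
\mathbf Q\triangleq[\mathbf D^{\mathrm T}\ \ \mathbf I_N],\qquad
\mathbf J\triangleq\mathbf Q^{\mathrm T}\boldsymbol\Lambda\mathbf Q,\qquad
\mathbf F\triangleq\mathbf U_s^{\mathrm T}\mathbf D\mathbf L\mathbf D^{\mathrm T}\mathbf U_s .
$$

The matrix $\mathbf J$ is the unconstrained FIM of [1]. With $\mathcal R$ denoting column space, the range condition of [1] is

$$
\mathcal R(\mathbf U\mathbf U^{\mathrm T})\subseteq\mathcal R(\mathbf U\mathbf U^{\mathrm T}\mathbf J\mathbf U\mathbf U^{\mathrm T}). \tag{5}
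$$

### A. Outlier-Free Model

For $\kappa_o=0$, the set $\mathcal T$ is empty and $\mathbf L=\boldsymbol\Lambda$. Condition (5) then reduces to the same condition with $\mathbf U_s$ and $\mathbf D\boldsymbol\Lambda\mathbf D^{\mathrm T}$ in place of $\mathbf U$ and $\mathbf J$.

**Theorem 1** (cf. [1, Th. 1]): *In model (1) with $\kappa_w\ge1$ and $\kappa_o=0$, let $\hat{\mathbf w}$ be unbiased at $(\mathbf w,\mathbf 0)$ in the sense of Section II. Then (5) holds, the inverse below exists, and*

$$
\operatorname{Cov}(\hat{\mathbf w})\succeq\mathbf U_s(\mathbf U_s^{\mathrm T}\mathbf D\boldsymbol\Lambda\mathbf D^{\mathrm T}\mathbf U_s)^{-1}\mathbf U_s^{\mathrm T}.
$$

*If $\operatorname{card}(\mathbf w)<\kappa_w$, the right side equals $(\mathbf D\boldsymbol\Lambda\mathbf D^{\mathrm T})^{-1}$.*

This is the case $\kappa_o=0$ of the next theorem, which we prove directly.

### B. Outlier-Contaminated Model

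**Theorem 2** (cf. [1, Th. 2]): *In model (1) with $\kappa_w\ge1$, let $\hat{\mathbf w}$ be unbiased at $(\mathbf w,\mathbf o)$ in the sense of Section II. Then:*

*(a) $\mathbf F$ is invertible and $\operatorname{card}(\mathbf o)=\kappa_o$. Thus no estimator is unbiased at a point with $\operatorname{card}(\mathbf o)<\kappa_o$.*

*(b) $\operatorname{Cov}(\hat{\mathbf w})\succeq\mathbf U_s\mathbf F^{-1}\mathbf U_s^{\mathrm T}$, and consequently*

$$
\mathbb E\|\hat{\mathbf w}-\mathbf w\|_2^2\ \ge\
\begin{cases}
\operatorname{Tr}\big[(\mathbf U_s^{\mathrm T}\mathbf D\mathbf L\mathbf D^{\mathrm T}\mathbf U_s)^{-1}\big], & \operatorname{card}(\mathbf w)=\kappa_w,\\[3pt]
\operatorname{Tr}\big[(\mathbf D\mathbf L\mathbf D^{\mathrm T})^{-1}\big], & \operatorname{card}(\mathbf w)<\kappa_w.
\end{cases} \tag{6}
$$

*(c) The range condition (5) holds.*

*Proof:* Define the score vector $\mathbf s$ by

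$$
s_i\triangleq\frac{\partial\log P}{\partial o_i}=\frac{y_i\,\varphi(t_i)}{\sigma\,\Phi(y_it_i)}.
$$

The $s_i$ are independent. Since $y_i=\pm1$ with probability $\Phi(\pm t_i)$, each has mean $0$ and variance $\Lambda_{ii}$. By (2), $\nabla_{\mathbf o}P=P\,\mathbf s$ and $\nabla_{\mathbf w}P=P\,\mathbf D\mathbf s$. Differentiating the finite sum $\mathbf m$ therefore turns (3) into

$$
\sum_{i=1}^N\mathbb E[\hat{\mathbf w}s_i]\,\mathbf d_i^{\mathrm T}\mathbf U_s=\mathbf U_s,
\qquad
\mathbb E[\hat{\mathbf w}s_i]=\mathbf 0\quad(i\in\mathcal T). \tag{7}
$$

The second relation deletes the terms with $i\in\mathcal T$ from the first, leaving

$$
\boxed{\ \mathbb E[\hat{\mathbf w}\,\mathbf g^{\mathrm T}]=\mathbf U_s,\qquad\text{where }\ \mathbf g\triangleq\sum_{i\notin\mathcal T}s_i\,\mathbf U_s^{\mathrm T}\mathbf d_i .\ } \tag{8}
$$

The vector $\mathbf g$ has mean zero and, by independence, covariance $\mathbf F$.

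(a) If $\mathbf F\mathbf a=\mathbf 0$, then $\mathbb E(\mathbf g^{\mathrm T}\mathbf a)^2=0$. Hence (8) gives $\mathbf U_s\mathbf a=\mathbf 0$, so $\mathbf a=\mathbf 0$ and $\mathbf F$ is invertible. This excludes $\operatorname{card}(\mathbf o)<\kappa_o$, for which $\mathbf F=\mathbf 0$.

(b) Expanding the covariance and using (8),

$$
\mathbf 0\preceq\operatorname{Cov}(\hat{\mathbf w}-\mathbf U_s\mathbf F^{-1}\mathbf g)=\operatorname{Cov}(\hat{\mathbf w})-\mathbf U_s\mathbf F^{-1}\mathbf U_s^{\mathrm T}.
$$

Taking traces gives (6), because $\mathbf U_s^{\mathrm T}\mathbf U_s=\mathbf I$, and $\mathbf U_s=\mathbf I_p$ when $\operatorname{card}(\mathbf w)<\kappa_w$.

(c) Suppose $\mathbf D^{\mathrm T}\mathbf U_s\mathbf a+\mathbf U_o\mathbf c=\mathbf 0$. Multiplying by $\mathbf U_s^{\mathrm T}\mathbf D\mathbf L$ and using $\mathbf L\mathbf U_o=\mathbf 0$ gives $\mathbf F\mathbf a=\mathbf 0$. Thus $\mathbf a=\mathbf 0$, and then $\mathbf c=\mathbf 0$. So $\mathbf Q\mathbf U$ has independent columns, and $\mathbf U^{\mathrm T}\mathbf J\mathbf U=(\mathbf Q\mathbf U)^{\mathrm T}\boldsymbol\Lambda(\mathbf Q\mathbf U)$ is invertible. Since $\mathbf U^{\mathrm T}$ is onto, both sides of (5) equal $\mathcal R(\mathbf U)$. ■

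*Remark 1:* The same proof covers randomized estimators of finite variance. One only replaces $\hat{\mathbf w}(\mathbf y)$ by $\mathbb E[\hat{\mathbf w}\mid\mathbf y]$ in the sum defining $\mathbf m$.

### C. Identifiability and Attainment

The theorems of [1] also assume identifiability, in the form

$$
\operatorname{Spark}(\mathbf Q)>2(\kappa_w+\kappa_o), \tag{9}
$$

or $\operatorname{Spark}(\mathbf D^{\mathrm T})>2\kappa_w$ in the outlier-free model. The spark of a matrix is the size of its smallest linearly dependent set of columns. The following complement, which is not needed for Theorem 2, shows what these assumptions provide. Its estimator is the usual equality case of the CRLB [3], [8].

**Proposition 1:** *An estimator unbiased at $(\mathbf w,\mathbf o)$ exists if and only if $\mathbf F$ is invertible. In that case, one such estimator attains equality in Theorem 2(b) at this point. Moreover, $\mathbf F$ is invertible whenever $\operatorname{card}(\mathbf w)=\kappa_w$, $\operatorname{card}(\mathbf o)=\kappa_o$ and $\operatorname{Spark}(\mathbf Q)>\kappa_w+\kappa_o$. For $\kappa_o=0$, the last condition may be replaced by $\operatorname{Spark}(\mathbf D^{\mathrm T})>\kappa_w$.*

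*Proof:* Necessity is Theorem 2(a). If $\mathbf F$ is invertible, set $\hat{\mathbf w}=\mathbf w+\mathbf U_s\mathbf F^{-1}\mathbf g$, regarded as a function of $\mathbf y$ with the parameters frozen at the given point. It has mean $\mathbf w$ and covariance $\mathbf U_s\mathbf F^{-1}\mathbf U_s^{\mathrm T}$. It satisfies (8) and is independent of $s_i$ for $i\in\mathcal T$. It therefore satisfies (7), which is (3).

For the remaining claims, $\mathbf F\mathbf a=\mathbf 0$ implies $\sum_{i\notin\mathcal T}\Lambda_{ii}(\mathbf d_i^{\mathrm T}\mathbf U_s\mathbf a)^2=0$. Hence $\mathbf D^{\mathrm T}\mathbf U_s\mathbf a=\mathbf U_o\mathbf c$ for some $\mathbf c$. This is a linear relation among $\kappa_w+\kappa_o$ columns of $\mathbf Q$, all of which belong to $\mathbf D^{\mathrm T}$ when $\kappa_o=0$. The spark condition forces $\mathbf a=\mathbf 0$. ■

This estimator depends on the chosen point, so it establishes sharpness but is not a practical procedure.

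*Remark 2:* Condition (9) alone does not make the second inverse in (6) exist. If $\operatorname{card}(\mathbf o)=\kappa_o$, then $\mathbf D\mathbf L\mathbf D^{\mathrm T}$ has rank at most $N-\kappa_o$. It is thus singular for $p=N=5$ and $\kappa_w=\kappa_o=1$, although a generic $\mathbf D$ satisfies (9). In this example, Theorem 2(a) shows that no estimator is unbiased at a point with $\mathbf w=\mathbf 0$.

*Remark 3:* The first-order definition of unbiasedness is what gives the theorem content. As a function of $w_j\in\mathbb R$, the mean $m_j$ is bounded and real analytic, so it cannot equal $w_j$ on an interval. Demanding zero bias throughout a feasible neighborhood would therefore leave no estimators at all. Under (3), Proposition 1 supplies one at every point where both supports are maximal and (9) holds.

## IV. Conclusion

The CRLB of [1], its range condition and its nonexistence statement all follow from identity (8). A response with a free outlier variable contributes nothing to that identity, which explains the zeros of $\mathbf L$. When fewer than $\kappa_o$ outliers are present, every outlier variable is free and the sum in (8) is empty, so locally unbiased estimation is impossible. The consistency analysis and distributed algorithm of [1] are separate from these theorems and were not considered here.
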